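# A Short Proof of the Quantile Characterization of Information Leakage Envelopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *pointwise maximal leakage* (PML) *envelope* of Saeidian, Pinzón and Palamidessi is the smallest leakage bound that holds with a prescribed probability after every post-processing. Their main structural theorem states that the lower and the upper quantile of the leakage define the same envelope. We prove this theorem in one paragraph, directly from the definitions, by occasionally overwriting the output with a fixed symbol. We then give short proofs of their general upper bound and of their theorems on PML-extremal mechanisms and randomized response. For randomized response, one linear inequality replaces a max–min optimization with three regimes. A matching converse determines the envelope for every prior and confirms their conjecture.

## I. Introduction

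A common way to weaken *differential privacy* [2] is to let its bound on the privacy loss fail with a small probability [3]. Guarantees of this form are fragile, because processing the released data can make a failure more likely [4]. The same problem arises for *pointwise maximal leakage* (PML) [5], which measures how far one observation can raise the probability of a value of the secret.

Saeidian, Pinzón and Palamidessi [1] address the problem with the *PML envelope* $\varepsilon_c(\delta)$. It is the supremum, over all post-processings, of the lower $(1-\delta)$-quantile of the leakage. Their central theorem [1, Thm. 2] says that the upper quantile has the same supremum, although the two quantiles can be far apart for a single post-processing. Their bounds and computations of the envelope all go through this result.

The only earlier proof that we know of is the one in [1, Apps. A and B]. It first rewrites the quantiles as optimizations over sets of outcomes, and describes a gap between them by a partition into good and bad outcomes. Next, it moves part of a good outcome into a bad one, and expands the new likelihood ratio and its logarithm to first order. Finally, it examines all sets of probability at least $1-\delta$ and passes to a limit.

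### A. Contributions

Our main contribution is a simpler proof of [1, Thm. 2] in its full generality (Theorem 1). The idea of adding a little mass to a high-leakage outcome comes from [1]. We make two changes.

1. We fix a leakage threshold and follow only the probability of exceeding it. The theorem then amounts to turning "$\ge\delta$" into "$>\delta$".
2. We add the mass by a coin toss that ignores the data. This leaves the leakage of every other outcome unchanged.

With these changes, the set formulas, the partition, the expansions and the case analysis are all unnecessary.

We also reprove the other theorems of [1] about the envelope: the general upper bound (Theorem 2), the formula for PML-extremal mechanisms (Section IV-A), and the bounds for randomized response (Theorem 3). The lower bound in Theorem 3 needs no condition on the prior. Lastly, we compute the envelope of randomized response exactly (Theorem 4), which settles the conjecture in [1, Sec. V-B]. None of our proofs invokes a result from [1] or from the other references.

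## II. Background

### A. Notation

As in [1], all alphabets are finite. The secret is $X$, its distribution $P_X$ has full support, and $Y$ is the output of a mechanism $P_{Y\mid X}$. A *post-processing* is a finite random variable $Z$ such that $X-Y-Z$ is a Markov chain. Outcomes of probability zero are discarded. We write $[k]=\{1,\dots,k\}$, and $\delta$ always lies in $(0,1)$.

### B. Pointwise Maximal Leakage and Its Envelope

The PML of an outcome $z$ and the *failure probability* at a threshold $t\ge0$ are
$$
\ell_Z(z)=\log\frac{\max_x P_{Z\mid X=x}(z)}{P_Z(z)}\ge 0,
\qquad
F_Z(t)=\mathbb P\{\ell_Z(Z)>t\}.
$$
Thus $1-F_Z$ is the distribution function called $C_Z$ in [1]. In this notation, the two quantiles of [1] are
$$
\underline\varepsilon_Z(\delta)=\inf\{t\ge0: F_Z(t)\le\delta\}=\sup\{t\ge0:F_Z(t)>\delta\},\tag{1}
$$
$$
\bar\varepsilon_Z(\delta)=\sup\{t\ge0:F_Z(t)\ge\delta\},\tag{2}
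$$
with $\sup\emptyset=0$. The second equality in (1) holds because $F_Z$ is non-increasing, so the two sets are complementary intervals of $[0,\infty)$. The *PML envelope* is
$$
\varepsilon_c(\delta)=\sup_{Z:X-Y-Z}\underline\varepsilon_Z(\delta).
$$

## III. The Quantile Characterization of the PML Envelope

The suprema in (1) and (2) differ only in whether the inequality is strict. A small amount of noise removes this difference.

**Theorem 1** ([1, Thm. 2]). *For finite $X$ and $Y$ and every $\delta\in(0,1)$,*
$$
\varepsilon_c(\delta)=\sup_{Z:X-Y-Z}\underline\varepsilon_Z(\delta)=\sup_{Z:X-Y-Z}\bar\varepsilon_Z(\delta).
$$

*Proof:* By (1) and (2), $\underline\varepsilon_Z(\delta)\le\bar\varepsilon_Z(\delta)$. For the reverse inequality between the suprema, it suffices to show that whenever $F_Z(t)\ge\delta$, some post-processing $W$ has $F_W(t)>\delta$.

Since $F_Z(t)>0$, there is an outcome $a$ with $\ell_Z(a)>t$. Using an independent coin, let
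$$
W=\begin{cases}a&\text{with probability }\eta,\\ Z&\text{with probability }1-\eta.\end{cases}
$$
Then $W$ is a post-processing. For $z\ne a$, the factor $1-\eta$ cancels and $\ell_W(z)=\ell_Z(z)$. At $a$, we have
$$
\ell_W(a)=\log\frac{\eta+(1-\eta)\max_xP_{Z\mid X=x}(a)}{\eta+(1-\eta)P_Z(a)}.
$$
This expression is continuous in $\eta$ and exceeds $t$ at $\eta=0$, so we can fix $\eta\in(0,1)$ with $\ell_W(a)>t$. The outcomes with leakage above $t$ are now the same for $W$ as for $Z$, and they include $a$. Hence
$$
F_W(t)=\eta+(1-\eta)F_Z(t)\ge\eta+(1-\eta)\delta>\delta.\qquad\blacksquare
$$

The rest of the paper concerns consequences of Theorem 1, for which the following restatement is convenient. Given $\delta$, call $\tau>0$ *attainable* if some post-processing $Z$ has a set of outcomes $\mathcal A$ with
$$
P_Z(\mathcal A)\ge\delta
\quad\text{and}\quad
\max_xP_{Z\mid X=x}(z)\ge\tau P_Z(z)\ \text{ for all }z\in\mathcal A.\tag{3}
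$$

**Corollary 1.** *The supremum of the attainable numbers is $e^{\varepsilon_c(\delta)}$.*

*Proof:* If (3) holds, then $F_Z(t)\ge\delta$ for $0\le t<\log\tau$, so $\bar\varepsilon_Z(\delta)\ge\log\tau$. Conversely, $1$ is always attainable, and $e^t$ is attainable whenever $F_Z(t)\ge\delta$. Now apply Theorem 1. $\blacksquare$

### A. Upper Bounding the PML Envelope

Let $\mathcal L(X\to Y)=\log\sum_y\max_xP_{Y\mid X=x}(y)$ denote maximal leakage [6]. Both terms of the next bound come from summing (3) over $\mathcal A$.

**Theorem 2** ([1, Thm. 3]). *If $\ell_Y(y)\le\varepsilon$ for all $y$, then*
$$
\varepsilon_c(\delta)\le\min\Big\{\mathcal L(X\to Y)+\log\frac1\delta,\ \varepsilon\Big\}.
$$

*Proof:* Suppose (3) holds, and put $w_y=P_{Z\mid Y=y}(\mathcal A)\in[0,1]$. Then
$$
\tau P_Z(\mathcal A)\le\sum_{z\in\mathcal A}\max_x\sum_yP_{Z\mid Y=y}(z)P_{Y\mid X=x}(y)\le\sum_yw_y\max_xP_{Y\mid X=x}(y).
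$$
The last sum is at most $e^{\mathcal L(X\to Y)}$, so $\tau\le e^{\mathcal L(X\to Y)}/\delta$. It is also at most $e^\varepsilon\sum_yw_yP_Y(y)=e^\varepsilon P_Z(\mathcal A)$, so $\tau\le e^\varepsilon$. Corollary 1 completes the proof. $\blacksquare$

**Corollary 2.** *Let $\varepsilon=\max_y\ell_Y(y)$. If $\delta\le\mathbb P\{\ell_Y(Y)=\varepsilon\}$, then $\varepsilon_c(\delta)=\varepsilon$.*

*Proof:* The choice $Z=Y$ attains $e^\varepsilon$, and Theorem 2 gives the upper bound. $\blacksquare$

## IV. Applications

### A. PML-extremal Mechanisms

Let $\mathcal X=\mathcal Y=[k]$ with $k\ge2$, write $p_j=P_X(j)$, and let $0<\varepsilon<-\log(1-\min_jp_j)$. The PML-extremal mechanism [7] is
$$
P_{Y\mid X=i}(j)=e^\varepsilon p_j-(e^\varepsilon-1)\mathbf 1_{\{i=j\}}.
$$
Here $P_Y(j)=p_j$ and $\max_iP_{Y\mid X=i}(j)=e^\varepsilon p_j$, so every outcome has leakage $\varepsilon$. Corollary 2 gives $\varepsilon_c(\delta)=\varepsilon$ for all $\delta$, which is [1, Thm. 4].

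### B. Randomized Response Mechanism

For $k\ge2$ and $\varepsilon_r>0$, set
$$
\alpha=\frac{e^{\varepsilon_r}}{e^{\varepsilon_r}+k-1},\qquad\beta=\frac1{e^{\varepsilon_r}+k-1}.
$$
Randomized response [8] on $[k]$ reports the true value with probability $\alpha$ and each other value with probability $\beta$. Label the symbols so that $p_1\le\dots\le p_k$. The output probabilities $q_j=P_Y(j)=\beta+(\alpha-\beta)p_j$ are then non-decreasing and lie in $[\beta,\alpha]$, and $\ell_Y(j)=\log(\alpha/q_j)$.

Each $\delta\in(q_1,1)$ can be written uniquely as
$$
\delta=\sum_{j<N}q_j+\theta q_N,\qquad N\in\{2,\dots,k\},\quad\theta\in(0,1].
$$
Put
$$
g=\frac{(N-1)\alpha+\theta\beta}{\delta},\qquad
\theta_1=\frac{\alpha\sum_{j<N}(q_{N-1}-q_j)}{\alpha q_N-\beta q_{N-1}},\qquad
\theta_2=\frac{\alpha\sum_{j<N}(q_N-q_j)}{(\alpha-\beta)q_N}.
$$
The lower bound of [1] is the function
$$
h_\delta(\theta)=\begin{cases}
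\log(\alpha/q_{N-1})&\text{if }\theta\le\theta_1,\\
\log g&\text{if }\theta_1<\theta\le\theta_2,\\
\log(\alpha/q_N)&\text{if }\theta>\theta_2.
\end{cases}
$$
It is stated there under the condition
$$
p_N\le\frac{\alpha\sum_{j<N}p_j+\beta}{(N-2)\alpha+\beta},\tag{4}
$$
which the next theorem does not assume.

**Theorem 3** (cf. [1, Thm. 5]). *For randomized response with any prior:*

*(i) if $\delta\le q_1$, then $\varepsilon_c(\delta)=\log(\alpha/q_1)$;*

*(ii) if $\delta>q_1$, then $\varepsilon_c(\delta)\le\min\{\log(k\alpha/\delta),\ \log(\alpha/q_1)\}$;*

*(iii) if $\delta>q_1$, then $\varepsilon_c(\delta)\ge h_\delta(\theta)$.*

*Proof:* Part (i) follows from Corollary 2. Part (ii) follows from Theorem 2, since $\mathcal L(X\to Y)=\log(k\alpha)$.

For (iii), let $\tau=\min\{\alpha/q_{N-1},\,g\}$. Define the *surplus* of each outcome $i<N$, and the *deficit* of a $\theta$-fraction of outcome $N$, by
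$$
s_i=\alpha-\tau q_i\ge0,\qquad d=\theta(\tau q_N-\beta).
$$
The inequality $\tau\le g$ says exactly that $d\le\sum_{i<N}s_i$. So there is a probability vector $r$ on $[N-1]$ with $r_id\le s_i$ for all $i$: take $r$ proportional to $s$, or take any $r$ if $s=0$.

Let $Z=Y$, except that when $Y=N$ we output, with probability $\theta$, an independent sample from $r$. Then $P_Z([N-1])=\delta$, and for $i<N$,
$$
P_{Z\mid X=i}(i)-\tau P_Z(i)=(\alpha+\theta r_i\beta)-\tau(q_i+\theta r_iq_N)=s_i-r_id\ge0.
$$
Thus $\tau$ is attainable. So is $\alpha/q_N$, using $Z=Y$ and $\mathcal A=[N]$. By Corollary 1,
$$
\varepsilon_c(\delta)\ge\log\max\Big\{\frac\alpha{q_N},\ \min\Big\{\frac\alpha{q_{N-1}},\,g\Big\}\Big\}.\tag{5}
$$

It remains to identify the right side. Substituting the expressions for $g$ and $\delta$ gives
$$
\begin{aligned}
\delta\,(q_{N-1}\,g-\alpha)&=(\alpha q_N-\beta q_{N-1})(\theta_1-\theta),\\
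\delta\,(q_N\,g-\alpha)&=(\alpha-\beta)\,q_N\,(\theta_2-\theta).
\end{aligned}\tag{6}
$$
Hence $g\ge\alpha/q_{N-1}$ if and only if $\theta\le\theta_1$, and $g\ge\alpha/q_N$ if and only if $\theta\le\theta_2$. The right side of (5) therefore equals $h_\delta(\theta)$. $\blacksquare$

Splitting outcome $N$ among the earlier outcomes is the construction of [1], and our weights agree with theirs in the middle regime. There, the weights are found by solving a non-convex max–min problem regime by regime. Fixing $\tau$ first leaves only the inequality $d\le\sum_is_i$ to check. The three regimes come from clipping $g$ to the interval $[\alpha/q_N,\alpha/q_{N-1}]$.

It is conjectured in [1] that $h_\delta(\theta)$ is the exact envelope under (4). The next theorem confirms this and covers all other priors as well.

**Theorem 4.** *Let $\delta\in(q_1,1)$, $n=N-1+\theta$, and $g_m=\big(m\alpha+(n-m)\beta\big)/\delta$. For randomized response with any prior,*
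$$
\varepsilon_c(\delta)=\log\max\Big\{\frac\alpha{q_N},\ \max_{m\in[N-1]}\min\Big\{\frac\alpha{q_m},\,g_m\Big\}\Big\}.\tag{7}
$$
*If (4) holds, then $\varepsilon_c(\delta)=h_\delta(\theta)$.*

*Proof:* See Appendix A. $\blacksquare$

*Example 1.* Without (4), the bound $h_\delta$ can be strict. Take $k=4$, $\alpha=0.7$, $\beta=0.1$ and $P_X=(1,1,5,5)/12$, so that $q=(0.15,0.15,0.35,0.35)$. For $\delta=0.7$ we have $N=4$, $\theta=1/7$ and $h_\delta(\theta)=\log2$. The maximum in (7) is reached at $m=2$, and $\varepsilon_c(\delta)=\log(106/49)>\log2$.

## V. Other Related Works

Saeidian [9] quotes the quantile characterization from [1] and studies deterministic post-processings of the Gaussian mechanism.

Diluting a revealing outcome until a posterior meets a threshold is a familiar idea in *Bayesian persuasion*, as in the prosecutor example of Kamenica and Gentzkow [10]. The closest analogue of Section IV-B in that literature is the analysis of belief-threshold games by Aybas and Turkel [11]. They pool the remaining states into targeted messages in fixed proportions, and prove optimality by a probability-budget argument. Our accounting is of the same kind, with the difference that the post-processor sees only the noisy output $Y$.

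## VI. Conclusions and Future Work

The two quantiles define the same envelope because a rare overwrite increases the failure probability without changing which outcomes fail. Working at a fixed threshold also shortens the general upper bound and the analysis of randomized response, where it leads to the exact envelope.

Our converse for randomized response relies on all off-diagonal entries of the mechanism being equal. It would be interesting to find similar formulas for other mechanisms, including compositions of randomized response.

## Appendix A. Proof of Theorem 4

**Lower bound.** We have seen that $\alpha/q_N$ is attainable. Fix $m\in[N-1]$ and let $\tau=\min\{\alpha/q_m,g_m\}$. Let $E$ be the event that either $m<Y<N$, or $Y=N$ and an independent coin of bias $\theta$ shows heads. Then
$$
\mathbb P(E)=\delta-\sum_{i\le m}q_i,\qquad \mathbb P(E\mid X=i)=(n-m)\beta\quad\text{for }i\le m.
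$$
Put $s_i=\alpha-\tau q_i\ge0$ for $i\le m$, and $d=\tau\,\mathbb P(E)-(n-m)\beta$. The inequality $\tau\le g_m$ reads $d\le\sum_{i\le m}s_i$. As in Theorem 3, some probability vector $r$ on $[m]$ therefore has $r_id\le s_i$ for all $i$.

Let $Z$ be an independent sample from $r$ when $E$ occurs, and let $Z=Y$ otherwise. Then $P_Z([m])=\delta$, and $P_{Z\mid X=i}(i)-\tau P_Z(i)=s_i-r_id\ge0$ for $i\le m$. So $\tau$ is attainable.

**Upper bound.** Suppose that $Z$ and $\mathcal A$ satisfy (3) with $\tau>\alpha/q_N$. For each $z\in\mathcal A$, choose $x_z$ with $P_{Z\mid X=x_z}(z)\ge\tau P_Z(z)$, and let $m=\max_{z\in\mathcal A}x_z$. We show that $m\le N-1$ and $\tau\le\min\{\alpha/q_m,g_m\}$.

Since every $q_j$ lies in $[\beta,\alpha]$, we have $P_{Y\mid X=m}(j)\le(\alpha/q_m)\,q_j$ for all $j$. Multiplying by $P_{Z\mid Y=j}(z)$ and summing over $j$ gives $P_{Z\mid X=m}(z)\le(\alpha/q_m)P_Z(z)$. Taking $z$ with $x_z=m$ yields $\tau\le\alpha/q_m$. In particular $q_m<q_N$, so $m\le N-1$.

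Next, put $w_j=P_{Z\mid Y=j}(\mathcal A)\in[0,1]$ and note that
$$
P_{Z\mid X=x}(z)=(\alpha-\beta)P_{Z\mid Y=x}(z)+\beta\sum_jP_{Z\mid Y=j}(z).
$$
Set $x=x_z$ and sum over $z\in\mathcal A$. For each $x\in[m]$, the terms $P_{Z\mid Y=x}(z)$ with $x_z=x$ add up to at most $1$. Therefore
$$
\tau P_Z(\mathcal A)\le(\alpha-\beta)m+\beta\sum_jw_j.
$$
Subtract $(\beta/q_N)P_Z(\mathcal A)=\beta\sum_jw_jq_j/q_N$ from both sides. Since $\tau>\beta/q_N$ and $P_Z(\mathcal A)\ge\delta$,
$$
\begin{aligned}
\Big(\tau-\frac\beta{q_N}\Big)\delta
&\le(\alpha-\beta)m+\beta\sum_jw_j\Big(1-\frac{q_j}{q_N}\Big)\\
&\le(\alpha-\beta)m+\beta\sum_{j<N}\Big(1-\frac{q_j}{q_N}\Big)\\
&=(\alpha-\beta)m+\beta\Big(n-\frac\delta{q_N}\Big).
\end{aligned}
$$
The second inequality holds because $1-q_j/q_N$ is non-negative for $j<N$ and non-positive for $j\ge N$. (This is the usual fractional knapsack bound; a version appears in [1, App. C] for binary post-processings.) Cancelling $\beta\delta/q_N$ gives $\tau\le g_m$. Together with the lower bound and Corollary 1, this proves (7).

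**The conjecture.** Substituting $q_j=\beta+(\alpha-\beta)p_j$ gives
$$
\theta_2=\frac{\alpha\sum_{j<N}(p_N-p_j)}{\beta+(\alpha-\beta)p_N},
$$
so (4) is equivalent to $\theta_2\le1$. Since $\delta g_m=\delta g-(\alpha-\beta)(N-1-m)$, the second identity in (6) gives
$$
\delta\,(q_N\,g_m-\alpha)=(\alpha-\beta)\,q_N\,\big(\theta_2-\theta-(N-1-m)\big).
$$
Under (4), this is negative for every $m\le N-2$, because $\theta>0$. Such $m$ have $g_m<\alpha/q_N$ and can be dropped from (7). As $g_{N-1}=g$, what remains is the right side of (5), which equals $h_\delta(\theta)$. $\blacksquare$
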